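# The Price of a Single Projection in Robust Vector Estimation under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A few poisoned reports can badly distort an estimate under local differential privacy (LDP). A common defense lets each user report a bounded function of one random projection of its data. For $m$-sparse sign vectors in dimension $d$, the RPC protocol of Zhao et al. does this by clipping. An attacker who chooses $q$ of the $n$ users then adds at most $O(\sqrt{\ln n}\cdot q\sqrt{dm}/(n\epsilon))$ to the $\ell_1$ error. We determine how far the factor $\sqrt{\ln n}$ can be reduced. Let $\kappa=\min\{m,\,1+\ln(n\epsilon/q)/\ln(4d/m)\}$. If the one-bit RPC reports are kept and the aggregator is arbitrary, the optimal factor is $\Theta(\sqrt\kappa)$. If clipping may be replaced by any private function of the projection, it is $\Theta(\ln\kappa/\ln\ln\kappa)$. With two projections it is constant, which no protocol can improve. When $\kappa\asymp\ln n$, the price of a single projection is therefore $\ln\ln n/\ln\ln\ln n$. The same law holds for Euclidean mean estimation in high dimension.

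## 1 Introduction

Under LDP, the server must amplify small changes in the distribution of reports, and so it also amplifies forged reports. Robust protocols limit the damage by keeping reports short. Typically the server picks a direction, and the user answers one noisy question about the projection of its data on that direction.

**Existing Works.** Cheu, Smith and Ullman [2] showed that this design is optimal up to logarithmic factors for single items and for Euclidean vectors. Acharya, Sun and Zhang [3] proved the lower bound $\Omega(q\sqrt d/(n\epsilon))$ for single items. Zhao et al. [1] treated users with $m$ items. Their *Randomized Projection with Clipping* (RPC) clips a projection on a random sign vector and removes the resulting bias by an exact rescaling. Under strong contamination, their poisoning bound is $\sqrt{\ln n}$ times $q\sqrt{dm}/(n\epsilon)$. They give no lower bound for this term.

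**Our Goal.** The logarithm could come from the analysis, from the linear aggregator, from clipping, or from the use of a single projection. We want to know how much is due to each.

**Our Proposal.** A bounded function of a projection has components of degree higher than one. They cancel on honest data, which is why RPC is unbiased. However, two datasets can differ in these components so that their reports disagree only on a few users, and an attacker can rewrite exactly those reports. To resist this attack, the server must cancel the first $\kappa$ or so degrees using *bounded* weights. We find the exact order of the cost of doing so.

Our contributions are as follows.

- We prove matching upper and lower bounds for the class of all single-projection protocols. The optimal encoder is log-periodic rather than clipped.
- We find the best error that any aggregator can achieve from RPC's one-bit reports.
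- We show that two projections remove the overhead.

**Table 1.** Poisoning error divided by $q\sqrt{dm}/(n\epsilon)$.

| Encoder | Aggregator | Factor | When $\kappa\asymp\ln n$ |
|---|---|---|---|
| RPC [1] | linear | $O(\sqrt{\ln n})$ | $O(\sqrt{\ln n})$ |
| RPC | best | $\Theta(\sqrt\kappa)$ | $\Theta(\sqrt{\ln n})$ |
| best with one projection | best | $\Theta(\ln\kappa/\ln\ln\kappa)$ | $\Theta(\ln\ln n/\ln\ln\ln n)$ |
| best with two projections | best | $\Theta(1)$ | $\Theta(1)$ |

**Roadmap.** Sections 2 and 3 set up the problem. Section 4 constructs the protocols, and Sections 5 and 6 state the theorems. Section 7 describes the attack. Sections 8 and 9 discuss related work and conclude. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 LDP and the Binary Randomizer

A kernel $Q$ is $\epsilon$-LDP if $Q(O|x)\le e^\epsilon Q(O|x')$ for all $x,x',O$. We assume $0<\epsilon\le1$ and put $c_\epsilon=(e^\epsilon+1)/(e^\epsilon-1)\in[2/\epsilon,3/\epsilon]$. On input $t\in[-1,1]$, the *binary randomizer* [5] outputs $\pm c_\epsilon$ with probabilities $(1\pm t/c_\epsilon)/2$. It is unbiased and $\epsilon$-LDP.

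### 2.2 Notation and Standard Facts

The constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ are positive and absolute. We write $\circ$ for the coordinatewise product and $e_j$ for the $j$-th elementary symmetric polynomial. Note that $j!\,|e_j(v)|\le\|v\|_1^j$.

For a symmetric $F:\{\pm1\}^N\to[-1,1]$ and uniform $\sigma$, put $F[j]=\mathbb E[F(\sigma)\sigma_1\cdots\sigma_j]$. Parseval's identity gives $\sum_j\binom NjF[j]^2\le1$.

Let $g$ be standard normal, let $\mathrm{He}_j$ be the Hermite polynomials, and put $\hat f(j)=\mathbb E[f(g)\mathrm{He}_j(g)]/\sqrt{j!}$. We use three standard facts, with norms taken under the Gaussian measure. See [7] for the first two.

- **(F1)** For $\rho$-correlated standard normals, $\mathbb E f(a)h(b)=\sum_j\hat f(j)\hat h(j)\rho^j$. Moreover $\sum_j|\hat f(j)\hat h(j)|\le\|f\|_\infty\|h\|_\infty$.
- **(F2)** Polynomials of degree at most $D$ satisfy $\|P\|_2\le3^D\|P\|_1$.
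- **(F3)** By the Hahn–Banach theorem, a linear functional on these polynomials that is bounded by $A\|P\|_1$ equals $\mathbb E[fP]$ for some $f$ with $|f|\le A$.

## 3 Problem Formulation and Existing Estimators

### 3.1 Problem Formulation

User $i$ holds $x_i\in\mathcal X=\{x\in\{-1,0,1\}^d:\|x\|_0=m\}$, and the target is $\mu=\frac1n\sum_ix_i$. The server draws public randomness $W$ independently of the data. Given $W$, the users independently draw reports $Y_i$ from $\epsilon$-LDP kernels $Q_i(\cdot|x_i)$. Each kernel can be written as
$$Q_i(dy|x)=(1+2\epsilon F_y(x))\,Q_i^0(dy),\qquad |F_y|\le1,\tag{1}$$
with $Q_i^0$ a probability measure. For example, take $Q_i^0=Q_i(\cdot|x_0)$ for a fixed $x_0$. We call the $F_y$ *response functions*.

In a *$k$-projection protocol*, $W$ assigns $k$ vectors in $\{\pm1\}^d$ to each user, and $Q_i(\cdot|x)$ depends on $x$ only through its inner products with them. The joint law of these vectors, the report space and the aggregator are unrestricted.

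### 3.2 Threat Model

We use the strong contamination model of [1]. The attacker sees $W$ and $Y_1,\dots,Y_n$, and replaces at most $q$ reports by other valid reports. The server computes $\hat\mu$ from $W$ and the resulting sequence $Z$. The *risk* is
$$\sup_{x_1,\dots,x_n}\mathbb E\,\sup_Z\|\hat\mu-\mu\|_1 .$$
For $1\le q\le n\epsilon$, define
$$\eta=\frac q{n\epsilon},\qquad \kappa=\min\Big\{m,\ 1+\frac{\ln(1/\eta)}{\ln(4d/m)}\Big\},\qquad \Lambda(t)=\frac{\ln(t+16)}{\ln\ln(t+16)}.$$

### 3.3 The RPC Encoder

In RPC, user $i$ receives a uniform $S_i\in\{\pm1\}^d$ and randomizes $\mathrm{Clip}(\langle x_i,S_i\rangle,R)/R$, where $\mathrm{Clip}(\cdot,R)$ truncates to $[-R,R]$. By the *RPC encoder* we mean the version with the binary randomizer and with $R=\lceil\sqrt m\rceil$, the threshold in [1, Theorem 2].

## 4 Our Proposal

### 4.1 The General Framework

A design consists of a scale $A$ and a random pair of functions $F:\mathcal X\to[-1,1]$ and $G:\{\pm1\}^d\to[-1,1]$.

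**Encoding.** User $i$ is assigned an independent copy $(F_i,G_i)$ and computes $F_i(x_i)$.

**Perturbation.** The user passes this value through the binary randomizer.

**Aggregation.** The server computes $s(u)=\frac An\sum_iZ_iG_i(u)$ for $u\in\{\pm1\}^d$. It outputs a vector $\hat\mu$ minimizing $\max_u|s(u)-\langle\hat\mu,u\rangle|$.

**Lemma 1.** *If $|\mathbb E F(x)G(u)-\langle x,u\rangle/A|\le\eta$ for all $x,u$, then the risk is $\lesssim A\big(\sqrt{d/(n\epsilon^2)}+\eta\big)$.*

### 4.2 From Gaussian Variables to Signs

We construct designs in Gaussian space and move them to sign vectors with no approximation error. For $v\in\mathbb R^N$, put
$$k_v(g)=\sum_je_j(v)\mathrm{He}_j(g),\qquad \mathcal Tf(v)=\mathbb E[f(g)k_v(g)]=\sum_j\sqrt{j!}\,\hat f(j)e_j(v).$$

**Lemma 2.**

1. *If $\|v\|_2\le1/2$, then $\mathbb E|k_v(g)|\le2$. Hence $|\mathcal Tf(v)|\le2\|f\|_\infty$.*
2. *Let $D\le N/9$ and let $F:\{\pm1\}^N\to[-1,1]$ be symmetric. There is an $f$ with $|f|\le5$ and $\hat f(j)=\sqrt{j!}\binom NjF[j]/(2\sqrt N)^j$ for all $j\le D$.*

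### 4.3 Replacing Clipping

The next lemma is the core of the paper.

**Lemma 3.**

1. *For each $D\ge1$, there are a random pair $f,h:\mathbb R\to[-1,1]$ and a number $0<B\lesssim\Lambda(D)$ such that $B\,\mathbb E[\hat f(j)\hat h(j)]=\mathbf 1(j=1)$ for $0\le j\le D$.*
2. *For all sufficiently large $D$, there are reals $b_j$, indexed by odd $j\le D$, with $b_1\gtrsim\Lambda(D)$ and $|b_j|\le9^D$, such that for all bounded $f,h$,*
$$\Big|\sum_jb_j\hat f(j)\hat h(j)\Big|\le\|f\|_\infty\|h\|_\infty .$$

Part 2 shows that part 1 is optimal. In part 1, the user's function is $f(a)=\operatorname{sign}(a)\cos(\tau\ln|a|+\phi)$, with a public random frequency $\tau$ and phase $\phi$. With $S$ a uniform sign vector, our design is
$$F(x)=\tfrac12\mathcal Tf\Big(\frac{x\circ S}{2\sqrt m}\Big),\qquad G(u)=\tfrac12\mathcal Th\Big(\frac{u\circ S}{2\sqrt d}\Big).\tag{2}$$
The function $\mathcal Tf$ is symmetric, and $x\circ S$ consists of $m$ signs and $d-m$ zeros. Therefore $F(x)$ depends on $x$ only through $\langle x,S\rangle$.

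### 4.4 Adding a Second Projection

By Lemma 3(2), no random bounded pair on $\mathbb R$ has a nonzero, exactly linear correlation function. In the plane such a pair exists.

**Lemma 4.** *There are a random pair $f,h:\mathbb R^2\to[-1,1]$ and a constant $B>0$ such that $B\,\mathbb E f(a)h(b)=\rho$ for $\rho$-correlated standard normal vectors $a,b$ and every $\rho\in[-1,1]$.*

## 5 Theoretical Analysis

**Theorem 1.** *Define $\Gamma$ for each class of protocols as follows.*

1. *The RPC encoder with any aggregator: $\Gamma=\sqrt\kappa$.*
2. *All 1-projection protocols: $\Gamma=\Lambda(\kappa)$.*
3. *All 2-projection protocols, or all protocols: $\Gamma=1$.*

*For $1\le q\le n\epsilon$, each class contains a protocol with one-bit reports and risk*
$$\lesssim\ \Gamma\Big(d\sqrt{\frac m{n\epsilon^2}}+\frac{q\sqrt{dm}}{n\epsilon}\Big).$$
*There is an absolute constant $C_0$ such that, for $C_0\sqrt{nd}\le q\le n\epsilon\sqrt{m/d}$, the minimax risk of each class is*
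$$\asymp\ \Gamma\cdot\frac{q\sqrt{dm}}{n\epsilon}.$$

**Remark 1.** The range of $q$ begins where the poisoning term overtakes the privacy noise. It ends where the error reaches the order of the trivial value $m$.

**Remark 2.** Take $\epsilon=1$, $q\asymp n^{3/4}$, $d=10m$ and $\ln n\le m\le n^{1/4}$. Then $\kappa\asymp\ln n$. In this regime the strong contamination bound of [1, Theorem 2] is tight, and no server-side detection or post-processing improves it.

**Remark 3.** If $m$ is bounded, or if $d/m\ge(1/\eta)^c$, then $\kappa=O(1)$. In these cases RPC's reports already support the optimal rate, and only its aggregator needs to change.

## 6 Extension to General Numerical Values

Now let the data lie on the unit sphere of $\mathbb R^d$, and measure the risk in $\ell_2$. A *ridge protocol* is one with a representation (1) in which every response function depends on a single linear form of $x$. The direction is arbitrary and may depend on $W$, $i$ and $y$. This class contains the Euclidean mechanisms of [2] and [5], as well as PrivUnit [6], with any aggregator.

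**Theorem 2.** *Let $1\le q\le n\epsilon$.*

1. *One Gaussian projection per user achieves $\ell_2$ risk $\lesssim\Lambda(\ln\frac1\eta)\big(\sqrt{d/(n\epsilon^2)}+\eta\big)$. Two achieve this bound without the factor $\Lambda$.*
2. *If $q\ge C_0\sqrt{nd}$ and $d\ge1/\eta$, the minimax $\ell_2$ risk of ridge protocols is $\asymp\eta\,\Lambda(\ln\frac1\eta)$.*

Vectors with $\|x\|_2\le\beta\sqrt m$, as in [1, Section 6], can be placed on a sphere by appending one coordinate. Part 1 then gives $\ell_1$ poisoning error $\beta q\sqrt{dm}/(n\epsilon)$ times $O(\ln\ln n/\ln\ln\ln n)$ with one projection, and times $O(1)$ with two. The corresponding factor in [1, Theorem 4] is $\ln n$.

## 7 Attack Strategies

For $u\in\{\pm1\}^d$ and $t\in[-1,1]$, let $P_{tu}$ choose a uniform support of size $m$, and on it independent signs with means $tu_l$. Its mean is $(tm/d)u$. Its density with respect to the uniform law on $\mathcal X$ is
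$$\prod_l(1+tx_lu_l)=\sum_jt^je_j(x\circ u).$$

We compare two mixtures over $t$ whose mixing measures differ by a multiple of a signed measure $\lambda$. Write $\|\lambda\|$ for its total variation norm. If $\lambda$ has moments $a=(a_j)$, the visibility of this difference to a response function $F$ is the seminorm
$$N_F(a)=\mathbb E_u\Big|\sum_ja_j\,\mathbb E_x[F(x)e_j(x\circ u)]\Big|,$$
where $u$ and $x$ are uniform. The attacker couples the reports from the two mixtures and rewrites those that disagree.

**Lemma 5.** *Let $\lambda$ be an odd signed measure on $[-1,1]$ with $\|\lambda\|\le1/\eta$ and moments $a$, where $a_1>0$. If $N_F(a)\le1$ for every response function of a protocol, then its risk is at least $\frac3{32}\eta\,a_1m-m/\sqrt n$.*

**Lemma 6.** *For each $A\ge1$ there is an integer $r\ge2$ with the following property. Let $\vartheta\ge1$, and let $|a_j|\le(A\vartheta)^D$ for odd $j\le D$. Then some odd signed measure $\lambda$ on $[-\frac12,\frac12]$ has these moments and satisfies*
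$$\|\lambda\|\le(2\vartheta)^{rD},\qquad\Big|\int t^jd\lambda\Big|\le\vartheta^j\quad(j>D).$$

## 8 Related Works

**Poisoning under LDP.** Hiding a random direction from the protocol is the idea of [2], and the coupling attack is that of [3]. The lower bound for unrestricted protocols in Theorem 1 is a direct extension of [3] to $m>1$. Larger privacy budgets are treated in [4]. Our aggregator is a minimum distance estimator in the style of Yatracos [8], and mixtures with prescribed moments are a standard lower bound device [9]. We know of no earlier lower bound that separates single-projection protocols from general ones under poisoning.

**Rounding schemes.** Random bounded pairs on Gaussian space appear as Krivine schemes in work on Grothendieck's constant [10, 11, 12]. Grothendieck's classical argument gives a linear correlation function from an unbounded number of projections. Heilman, Jones and Malavolta [12, Lemma 3.5] obtain the best slope in an infinite-dimensional limit. A logarithm-free design is thus implicit in that literature. What we add is that exactly two projections are needed, together with the sharp cost of using one. Our separation argument is the duality used in [12], and analytic continuation to a strip is used in [11].

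**Other tools.** Lemma 2 uses Riesz products with imaginary coefficients, as does Blei's proof of Grothendieck's inequality [13]. The tangent map in Appendix C also underlies the logarithmic rates of polynomial approximation with exponential weights [14]. Identity (6) is the two-sample analogue of the Olkin–Pratt unbiased correlation estimator [15].

## 9 Conclusion

Exact bias correction does not remove the cost of clipping under strong contamination. That cost is $\sqrt\kappa$ for the best aggregator. A different function of the same projection lowers it to $\ln\kappa/\ln\ln\kappa$ and no further, while a second projection removes it.

These results are information-theoretic. Our aggregator solves a linear program with exponentially many constraints in $d$, and we have not optimized constants. We do not treat interaction, additive contamination or $\epsilon>1$. The $\sqrt\kappa$ lower bound is proved for the encoder of Section 3.3. For other thresholds and randomizers, we prove only the bound $\Lambda(\kappa)$.

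## A Proof of Lemma 1

By the choice of $\hat\mu$, we have $\|\hat\mu-\mu\|_1\le2\max_u|s(u)-\langle\mu,u\rangle|$. The attack moves each $s(u)$ by at most $2Ac_\epsilon q/n\le6A\eta$. Without the attack, $s(u)$ is an average of independent terms bounded by $Ac_\epsilon$, and its bias is at most $A\eta$. By Hoeffding's inequality, the expected maximum fluctuation over the $2^d$ vectors $u$ is $\lesssim Ac_\epsilon\sqrt{d/n}$. ∎

## B Proof of Lemma 2

**Part 1.** We have $\mathbb E[e^{itg}k_v(g)]=e^{-t^2/2}\prod_l(1+itv_l)$. So the product of $k_v$ and the normal density has a translate whose Fourier transform is
$$\psi(t)=e^{-t^2/2}\prod_l(1+itv_l)e^{-itv_l}.$$
This function satisfies $|\psi(t)|\le e^{-3t^2/8}$ and
$$\Big|\frac{\psi'(t)}{\psi(t)}\Big|=\Big|-t+\sum_l\frac{tv_l^2}{1+itv_l}\Big|\le\frac54|t|.$$
Cauchy–Schwarz with the weight $1+x^2$, followed by Plancherel's identity, gives $(\mathbb E|k_v|)^2\le\frac12\int(|\psi|^2+|\psi'|^2)\,dt\le4$.

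**Part 2.** Let $v=\sigma/(2\sqrt N)$. Since $\mathrm{He}_j(g)=\mathbb E_\xi(g+i\xi)^j$ for standard normal $\xi$,
$$k_v(g)=\mathbb E_\xi\prod_l\big(1+v_l(g+i\xi)\big).$$
If $|g|\le\sqrt N$, then $1+v_lg\ge\frac12$, so the $l$-th factor has modulus at most $1+v_lg+v_l^2\xi^2$. In this case $\mathbb E_\sigma|k_v(g)|\le\mathbb Ee^{\xi^2/4}=\sqrt2$. For arbitrary $g$, bounding each factor by its $L_2(\sigma_l)$ norm gives $\mathbb E_\sigma|k_v(g)|\le2e^{g^2/8}$.

Now $\mathbb E[e^{g^2/4}\mathbf 1(|g|>\sqrt N)]\le\sqrt2e^{-N/4}$. For $\deg P\le D\le N/9$, Cauchy–Schwarz and (F2) therefore give
$$|\mathbb E_\sigma F(\sigma)\mathcal TP(v)|\le\sqrt2\|P\|_1+3e^{-N/8}\|P\|_2\le5\|P\|_1 .$$
Apply (F3), and evaluate at $P=\mathrm{He}_j/\sqrt{j!}$. ∎

## C Proof of Lemma 3

### C.1 The Construction

**A function with prescribed moments.** Let $L=\max\{2,\lceil\log_2D\rceil\}$, and define
$$T(z)=\tan^4(z/4),\qquad\chi(z)=1-\frac1L\sum_{k=L+1}^{2L}T(z)^{2^k},\qquad J(z)=z\chi(z).$$
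Then $J$ is odd and $J(z)=z+O(z^{D+1})$. For $z=x+iy$ with $|x|\le3$, put $s=e^{-|y|/2}$. We have
$$|\tan(z/4)|^2=\frac{\cosh(y/2)-\cos(x/2)}{\cosh(y/2)+\cos(x/2)},\qquad|\sec^2(z/4)|\le4s.$$
Thus $|T|\le e^{-cs}$, $|1-T|\le8s$ and $|T'|\le4s$. Since $\sum_k2^kse^{-c2^ks}\lesssim1$, it follows that
$$|\chi(z)|+L|\chi'(z)|\lesssim\min\{1,4^Ls\}.$$

Define the real odd function $\theta(\omega)=\frac1{2\pi}\int J(iy)e^{-i\omega y}dy$. Shifting the contour shows that $\theta(\omega)e^{3|\omega|}$ is bounded and that $J(z)=\int\theta(\omega)e^{z\omega}d\omega$ for $|\Re z|<3$. Hence
$$2\int_0^\infty\theta(\omega)\omega^jd\omega=\mathbf 1(j=1)\qquad\text{for odd }j\le D.\tag{3}$$
Plancherel's identity, applied to $J$ on $\Re z=0$ and to $J'$ on $\Re z=2$, gives
$$\int\theta^2\,d\omega\lesssim L^3,\qquad\int\omega^2e^{4\omega}\theta^2\,d\omega\lesssim L.$$

Let $K_0$ be the modified Bessel function of the second kind. It satisfies $K_0(\omega)\gtrsim\max\{\ln(1/\omega),e^{-2\omega}\}$. Treating $\omega\le L^{-1/2}$ and $\omega>L^{-1/2}$ separately, we get
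$$\frac\omega{K_0(\omega)^2}\lesssim\frac{L^{-1}+L\omega^2e^{4\omega}}{\ln^2L}.$$
So $V(\omega)=2\omega\theta(\omega)/K_0(\omega)$ has norm $\lesssim L/\ln L$ in $L_2((0,\infty),d\omega/\omega)$. Its Mellin transform $\tilde V(\tau)=\int_0^\infty V(\omega)\omega^{i\tau}d\omega/\omega$ obeys the same bound in $L_2(d\tau)$.

Recall that $\int_0^\infty K_0(\omega)\omega^{p-1}d\omega=2^{p-2}\Gamma(p/2)^2$ for $\Re p>0$, where in this subsection $\Gamma$ is Euler's function. Parseval's identity turns (3) into
$$\frac1{2\pi}\int\tilde V(\tau)\,2^{j-2-i\tau}\,\Gamma\Big(\frac{j-i\tau}2\Big)^2d\tau=\mathbf 1(j=1).\tag{4}$$

**Log-periodic functions.** For $j=2k+1$,
$$\mathbb E[\operatorname{sign}(g)|g|^p\mathrm{He}_j(g)]=\mathbb E|g|^{p+1}\prod_{l=0}^{k-1}(p-1-2l).$$
This follows from Gaussian integration by parts for large real $p$, and extends analytically to $\Re p>-1$. Here $\mathbb E|g|^{p+1}=2^{(p+1)/2}\Gamma(1+p/2)/\sqrt\pi$. For $f_\tau(a)=\operatorname{sign}(a)|a|^{i\tau}$, we obtain
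$$j!\,\hat f_\tau(j)^2=\gamma(\tau)\,2^{j-2-i\tau}\,\Gamma\Big(\frac{j-i\tau}2\Big)^2,\qquad\gamma(\tau)=\frac{4^{1+i\tau}\,\Gamma(1+i\tau/2)^2}{\pi\,\Gamma((1-i\tau)/2)^2}.$$
The reflection formula gives $|\gamma(\tau)|=\frac{2\tau}\pi\coth\frac{\pi\tau}2\gtrsim1+|\tau|$. By Cauchy–Schwarz, $w=\tilde V/(2\pi\gamma)$ therefore satisfies $\int|w|\lesssim L/\ln L$. By (4) and the oddness of $f_\tau$,
$$\int w(\tau)\hat f_\tau(j)^2d\tau=\mathbf 1(j=1)\qquad\text{for all }j\le D.$$

Draw $\tau$ with density proportional to $|w|$, and draw $\phi$ uniformly from $[0,2\pi]$. Set
$$f(a)=\operatorname{sign}(a)\cos(\tau\ln|a|+\phi),\qquad h(b)=\operatorname{sign}(b)\cos(\tau\ln|b|-\phi+\arg w(\tau)).$$
With $B=2\int|w|\lesssim\Lambda(D)$, we have $B\,\mathbb Ef(a)h(b)=\Re\int w(\tau)f_\tau(a)f_\tau(b)\,d\tau$. This proves part 1.

### C.2 The Lower Bound

Let $H(z)=\mathbb E\sum_j\hat f(j)\hat h(j)z^j$ for a finite mixture of odd pairs bounded by 1. Suppose $BH(z)=z+O(z^{D+1})$ with $B>0$, so that $B\ge1$. We show that $B\gtrsim\Lambda(D)$.

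The function $H$ extends analytically to $|\Re z|<1$ as $\mathbb E\iint f(a)h(b)p_z(a,b)\,da\,db$, where
$$p_z(a,b)=\frac1{2\pi\sqrt{1-z^2}}\exp\Big(-\frac{(a+b)^2}{4(1+z)}-\frac{(a-b)^2}{4(1-z)}\Big).$$
On $|\Re z|\le\frac12$, we have $\iint|p_z|=\prod_\pm\big(|1\pm z|/\Re(1\pm z)\big)^{1/2}\le2(1+|z|)$. So $(BH(z)-z)/(1+z)$ is $O(B)$ on this strip. The map $\tan(\pi z/2)$ sends the open strip conformally onto the unit disc, and the Schwarz lemma gives
$$|BH(iy)-iy|\lesssim B(1+y)\tanh(\pi y/2)^D\qquad(y\ge0).$$
Now let $L=(\ln D)/(4\pi)$, and assume $L\ge2$. For $y\le2L$, the last factor is at most $e^{-\sqrt D}$. Fix a smooth probability density $\zeta$ supported in $[1,2]$. Averaging over $y=Lt$ gives
$$L\le CB+B\iint\Big|\int\zeta(t)p_{iLt}(a,b)\,dt\Big|\,da\,db.\tag{5}$$

Write $p_{iLt}(a,b)=L^{-1}U(t)\,e^{i(ab/L)\varphi(t)}$, where
$$\varphi(t)=\frac t{t^2+L^{-2}},\qquad U(t)=\frac{1}{2\pi\sqrt{t^2+L^{-2}}}\exp\Big(-\frac{a^2+b^2}{2L^2(t^2+L^{-2})}\Big).$$
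On $[1,2]$, we have $\varphi'\le-c$, and the first three derivatives of $\varphi$ are bounded. Also $|U|+|U'|+|U''|\lesssim e^{-(a^2+b^2)/(10L^2)}$. Integrating by parts twice bounds the inner integral in (5) by
$$CL^{-1}(1+|ab|/L)^{-2}e^{-(a^2+b^2)/(10L^2)}.$$
The integral of this over $b$ is $\lesssim\min\{1,1/|a|\}e^{-a^2/(10L^2)}$, whose integral over $a$ is $\lesssim\ln L$. Hence $B\gtrsim L/\ln L\asymp\Lambda(D)$.

Let $\mathcal K$ be the convex hull of the vectors $(\hat f(j)\hat h(j))_{j\le D\text{ odd}}$ with $|f|,|h|\le1$. Passing to the odd parts of $f$ and $h$ does not change these vectors. The set $\mathcal K$ is symmetric, and by (F2) and (F3) it contains $9^{-D}$ times each coordinate vector. We have just shown that it omits $(1/B_0,0,\dots,0)$ for some $B_0\asymp\Lambda(D)$. A separating hyperplane gives $b$ with $|\langle b,\cdot\rangle|\le1$ on $\mathcal K$ and $b_1\ge B_0$. Testing on the coordinate vectors gives $|b_j|\le9^D$. ∎

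## D Proof of Lemma 4

For $\rho$-correlated standard normal vectors in $\mathbb R^2$, the inner product $\langle a,b\rangle=\frac14(|a+b|^2-|a-b|^2)$ is a difference of independent exponentials with means $1\pm\rho$. Therefore
$$\mathbb E\operatorname{sign}\langle a,b\rangle=\rho.\tag{6}$$
Let $\xi,\xi'$ be independent standard normal vectors, and define
$$M(a,b)=\sum_{\alpha,\beta\in\{1,2\}}(-1)^{\alpha+\beta}\,\mathbb E_{\xi,\xi'}\operatorname{sign}\langle\alpha a+\xi,\beta b+\xi'\rangle .$$
By (6), $\mathbb EM(a,b)=(2/\sqrt5-1/\sqrt2)^2\rho$.

Identify $\mathbb R^2$ with $\mathbb C$. Put $\phi_\ell(a)=\mathbb Ee^{i\ell\arg(a+\xi)}$ and $\Delta_\ell(a)=\phi_\ell(2a)-\phi_\ell(a)$. The Fourier series of $\operatorname{sign}\cos$ has uniformly bounded partial sums, so
$$M(a,b)=\sum_{\ell\text{ odd}}\frac{2(-1)^{(|\ell|-1)/2}}{\pi|\ell|}\Delta_\ell(a)\overline{\Delta_\ell(b)}.$$

We bound $\Delta_\ell$ in two ways. First, the angle between $a+\xi$ and $a$ is at most $\pi|\xi|/|a|$, so $|\Delta_\ell(a)|\lesssim|\ell|/|a|$. Second, $\phi_\ell$ is 1-Lipschitz, being a Gaussian average of a function bounded by 1. Since $\phi_\ell(e^{i\pi/\ell}a)=-\phi_\ell(a)$, this gives $|\Delta_\ell(a)|\lesssim|a|/|\ell|$. Together these bounds yield
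$$\sup_a\sum_{\ell\text{ odd}}|\Delta_\ell(a)|^2/|\ell|<\infty .$$
After taking real and imaginary parts and padding with two coordinates, we can thus write $M(a,b)=C\langle\Phi(a),\Psi(b)\rangle$, where $\Phi(a)$ and $\Psi(b)$ are unit vectors in real $\ell_2$.

We finish with Grothendieck's argument [10]. Draw an odd $k\ge1$ with probability $(\pi/2)^k/(k!\sinh(\pi/2))$, and draw independent standard Gaussian sequences $G_1,\dots,G_k$. Set
$$f(a)=\prod_{t\le k}\operatorname{sign}\langle G_t,\Phi(a)\rangle,\qquad h(b)=(-1)^{(k-1)/2}\prod_{t\le k}\operatorname{sign}\langle G_t,\Psi(b)\rangle.$$
Each pair of signs has correlation $\frac2\pi\arcsin\langle\Phi(a),\Psi(b)\rangle$. For fixed $a,b$, the sine series then gives $\mathbb Ef(a)h(b)=\langle\Phi(a),\Psi(b)\rangle/\sinh(\pi/2)$, which is a constant multiple of $M(a,b)$. ∎

## E Proofs of Lemmas 5 and 6

### E.1 Proof of Lemma 5

Let $\lambda^\pm$ be the positive and negative parts of $\lambda$. Then $\pi^\pm=\frac\eta4\lambda^\pm+(1-\frac\eta8\|\lambda\|)\delta_0$ are probability measures. Draw $u$ uniformly. In world $\pm$, draw the data independently from $\int P_{tu}\,d\pi^\pm(t)$, and call their sample mean $\mu^\pm$.

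Fix $W$ and $i$. By (1), the total variation distance between the two laws of $Y_i$, averaged over $u$, is
$$\frac{\epsilon\eta}4\int N_{F_y}(a)\,Q_i^0(dy)\le\frac q{4n}.$$
Given $(u,W)$, couple the two worlds user by user so that the reports agree as often as possible. By Markov's inequality, with probability at least $3/4$ at most $q$ reports differ. On that event, the attacker can present the same $Z$ in both worlds. The two errors then sum to at least $\|\mu^+-\mu^-\|_1\ge\langle u,\mu^+-\mu^-\rangle$.

Given $u$, this last quantity has mean $\eta a_1m/4$, and each $\langle u,\mu^\pm\rangle$ has standard deviation at most $m/\sqrt n$. Twice the risk is therefore at least $\frac3{16}\eta a_1m-2m/\sqrt n$. ∎

### E.2 Proof of Lemma 6

Choose $r\ge2$ with $2^r\ge4erA$. Let $P(t)=\sum_jP_jt^j$ have degree at most $rD$ and be bounded by 1 on $[-\frac12,\frac12]$. Bernstein's growth inequality [16] gives
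$$|P(z)|\le\big(2|z|+\sqrt{1+4|z|^2}\big)^{rD}\le e^{2rD|z|}.$$
Cauchy's estimate on $|z|=1/(2r)$ gives $|P_j|\le(2er)^D$ for $j\le D$. So the functional $P\mapsto\sum_{j\le D\text{ odd}}a_jP_j$ has norm at most $D(2erA\vartheta)^D\le2^{rD}\vartheta^D$.

By Hahn–Banach, this functional is represented by a measure of the same norm. Let $\lambda$ be its odd part. The moments of $\lambda$ vanish for $D<j\le rD$. For $j>rD$, they are at most $2^{-j}\|\lambda\|\le\vartheta^D$ in absolute value. ∎

## F Proof of Theorem 1

### F.1 Upper Bounds

We check the hypothesis of Lemma 1 with $A\lesssim\Gamma\sqrt{dm}$. Take $D=\lceil2\kappa\rceil$. Then either $D\ge m$, so that $e_j(x\circ u)=0$ for all $j>D$, or else $(m/4d)^{D/2}\le\eta$.

**One projection.** Use design (2) with the pair from Lemma 3(1). Orthogonality of the monomials in $S$ gives
$$4\,\mathbb EF(x)G(u)=\sum_j\mathbb E[\hat f(j)\hat h(j)]\frac{j!\,e_j(x\circ u)}{(4\sqrt{dm})^j}.$$
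The terms with $j\le D$ sum to $\langle x,u\rangle/(4B\sqrt{dm})$. By (F1), the others sum to at most $(m/16d)^{D/2}$ in absolute value. So $A=16B\sqrt{dm}$ works.

**The RPC encoder.** For $\deg P\le D$, splitting at $|g|=4\sqrt D$ and using (F2) gives $|\mathbb E[gP(g)]|\le5\sqrt D\|P\|_1$. By (F3), some $h$ with $|h|\le1$ has $\hat h(j)=\mathbf 1(j=1)/(5\sqrt D)$ for $j\le D$. Define $G$ as in (2).

View $F=\mathrm{Clip}(\cdot,R)/R$ as a function of $m$ signs with sum $\Sigma_m$. Then $F[1]=\mathbb E[\Sigma_mF]/m\asymp m^{-1/2}$, and
$$2\,\mathbb EF(x)G(u)=\sum_j\sqrt{j!}\,\hat h(j)F[j]\frac{e_j(x\circ u)}{(2\sqrt d)^j}.$$
The $j$-th term is at most $|\hat h(j)|\binom mj^{1/2}|F[j]|\,(m/4d)^{j/2}$ in absolute value. By Cauchy–Schwarz, the terms with $j>D$ contribute at most $(m/4d)^{D/2}$. So $A=20\sqrt{Dd}/F[1]$ works.

**Two projections.** Take $f,h,B$ from Lemma 4, and independent uniform sign vectors $S,S'$. Put $v=x/(2\sqrt m)$, $v'=u/(2\sqrt{2d})$, $S_\pm=(S\pm S')/\sqrt2$ and $g_\pm=(g_1\pm g_2)/\sqrt2$. With $g=(g_1,g_2)$ standard normal, define
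$$F(x)=\tfrac14\mathbb E_g[f(g)k_{v\circ S}(g_1)k_{v\circ S'}(g_2)],\qquad G(u)=\tfrac14\mathbb E_g[h(g)k_{v'\circ S_+}(g_+)k_{v'\circ S_-}(g_-)].$$
Both are bounded by 1 by Lemma 2(1), and $F$ depends on $x$ only through $\langle x,S\rangle$ and $\langle x,S'\rangle$.

Let $\bar f(a)=\mathbb E_gf(a+g)$, and define $\bar h$ likewise. Gaussian integration by parts gives the following, where the second line uses that $S_+$ and $S_-$ have disjoint supports:
$$4F=\prod_l(1+v_lS_l\partial_1)(1+v_lS_l'\partial_2)\,\bar f(0),$$
$$4G=\prod_l\big(1+v_l'(S_l\partial_1+S_l'\partial_2)\big)\,\bar h(0).$$
Averaging over the signs gives $16\,\mathbb EFG=\sum_je_j(v\circ v')\,c_j$, where $c_j=\mathbb E(\nabla_a\cdot\nabla_b)^j\bar f(a)\bar h(b)|_{a=b=0}$. The two-dimensional form of (F1) reads $\mathbb Ef(a)h(b)=\sum_jc_j\rho^j/j!$, so Lemma 4 forces $c_j=\mathbf 1(j=1)/B$. Thus $A=64B\sqrt{2dm}$ works, with no bias.

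Finally, for $q\ge\sqrt{nd}$ the term $\eta$ dominates in Lemma 1. This gives the upper half of each minimax statement.

### F.2 Lower Bound for All Protocols

Under the uniform law on $\mathcal X$, the monomials $x^I=\prod_{l\in I}x_l$ are orthogonal. For $|I|=j$, the squared norm of $x^I$ is $\binom mj/\binom dj\le(m/d)^j$. The sum inside $N_F(a)$ equals $\sum_Ia_{|I|}\mathbb E[Fx^I]u^I$. Bounding its $L_2(u)$ norm by Bessel's inequality gives, for all $|F|\le1$,
$$N_F(a)\le\sup_j|a_j|(m/d)^{j/2}.\tag{7}$$
Apply Lemma 5 with $\lambda=\frac12\sqrt{d/m}\,(\delta_1-\delta_{-1})$, which is allowed because $\eta\le\sqrt{m/d}$. Since $m/\sqrt n\le\eta\sqrt{dm}/C_0$, the risk is $\gtrsim\eta\sqrt{dm}$ for large $C_0$. This also settles the other two classes when $\kappa$ is bounded.

For large $\kappa$, take $D=\lfloor c\kappa\rfloor$ with $c$ small, so that $D\le m/9$. It suffices to find $a$, supported on odd $j\le D$, such that
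$$|a_j|\le(C\sqrt{d/m})^D,\qquad N_F(a)\le C,\qquad a_1\gtrsim\Gamma\sqrt{d/m}\tag{8}$$
for all response functions $F$, with $C$ independent of $c$. Indeed, Lemma 6 with $\vartheta=\sqrt{d/m}$ then gives a measure with
$$\|\lambda\|\le(4d/m)^{rD/2}\le(4d/m)^{\kappa-1}\le1/\eta.$$
By (7), its moments beyond $D$ add at most 1 to $N_F$. Lemma 5, applied to $\lambda/(C+1)$, gives the claimed bound.

If $F$ is a function of $\langle x,S\rangle$, then $\mathbb E[Fx^I]=S^IF[j]\binom mj/\binom dj$ for $|I|=j$. Substituting $\sigma=u\circ S$, which is uniform on $\{\pm1\}^d$, we obtain
$$N_F(a)=\mathbb E_\sigma\Big|\sum_ja_j\frac{\binom mj}{\binom dj}F[j]\,e_j(\sigma)\Big|.\tag{9}$$

### F.3 Lower Bound for One Projection

Take $b$ from Lemma 3(2), and set $a_j=b_j\,j!\binom dj/(4\sqrt{dm})^j$. The first and third conditions in (8) are immediate.

Let $G(\sigma)$ be the sign of the sum in (9). It is a symmetric function. Let $f$ and $h$ be the functions that Lemma 2(2) associates with $F$ and $G$. Then
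$$N_F(a)=\sum_jb_j\frac{j!\binom mjF[j]\binom djG[j]}{(4\sqrt{dm})^j}=\sum_jb_j\hat f(j)\hat h(j)\le25 .$$

### F.4 Lower Bound for the RPC Encoder

With $Q^0$ uniform, the response functions are $\pm F/(2\epsilon c_\epsilon)$, where $F=\mathrm{Clip}(\cdot,R)/R$. It is enough to verify (8) for $F$. We first show that $F[j]$ is not too small, apart from a thin set of degrees.

Choose $M\in\{m-2,m-1\}$ with $M\equiv R\pmod2$. Let $\Sigma_M=\sum_{l\le M}\sigma_l$ and $y_k=\mathbb E[\sigma_1\cdots\sigma_k\mid\Sigma_M=R]$. Averaging over two of the signs in $F[j]$ takes a second difference of the clipping function, which vanishes away from its corners. This gives
$$F[j]=-\frac{\Pr(\Sigma_M=R)}R\,y_{j-2}\qquad(j\ge3\text{ odd}),\tag{10}$$
and $\Pr(\Sigma_M=R)/R\asymp1/m$. Expanding $\Sigma_M\sigma_1\cdots\sigma_k$ gives
$$Ry_k=ky_{k-1}+(M-k)y_{k+1}.\tag{11}$$
In particular, no two consecutive $y_k$ vanish. For odd $k\le D$, put $t_k=(M-k+1)y_k/(Ry_{k-1})$, which may be infinite. Call $k$ *exceptional* if $|t_k|\le\frac14$.

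**Exceptional indices are rare.** Since $m$ is large, we have $k\le M/2$ and $M\le R^2\le2M$. If $k$ exceeds a large constant and $|t_k|\le\sqrt k$, then (11) gives
$$t_{k+2}=1+\frac{(k+1)(M-k)\,t_k}{k(M-k+1)-R^2t_k}=1+t_k\Big(1+O\Big(\frac{1+|t_k|}k\Big)\Big).$$
After an exceptional $k$, we therefore have $t_{k+2}\in[\frac12,2]$. As long as the current value lies in $[0,\sqrt k]$, the next value is at least 1 and is larger by at most $C$. So the next $\Omega(\sqrt k)$ odd indices are not exceptional. Each range $[k,2k]$ thus contains $O(\sqrt k)$ exceptional indices. The set $E=\{k+2:k\text{ exceptional}\}$ consequently satisfies $\sum_{j\in E}1/j\lesssim1$.

**The other coefficients are large enough.** Put $p_k=\binom Mk^{1/2}y_k$ and $\alpha_k=\sqrt{k(M-k+1)}$. Then (11) becomes $Rp_k=\alpha_kp_{k-1}+\alpha_{k+1}p_{k+1}$. Running it backwards to $p_0=1$ shows that $\max\{|p_{k-1}|,|p_k|\}\ge4^{-k}$. For non-exceptional $k$, we also have $|p_k|\ge|p_{k-1}|/(4\sqrt k)$, so $|p_k|\ge C^{-k}$. Together with (10) and $F[1]\asymp m^{-1/2}$, this yields
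$$|F[j]|\ge C^{-j}(j/m)^{j/2}\qquad\text{for odd }j\le D,\ j\notin E.\tag{12}$$

**Choice of moments.** By Müntz's formula [16], the $L_2[0,1]$ distance from $t$ to the span of $\{t^j:j\in E\}$ is $3^{-1/2}\prod_{j\in E}\frac{j-1}{j+2}\gtrsim1$. Hence there is an odd signed measure $\nu$ on $[-1,1]$ with $\|\nu\|\le1$ whose moments satisfy $\nu_1\gtrsim1$ and $\nu_j=0$ for $j\in E$. For odd $j\le D$ outside $E$, set
$$a_j=\frac{\binom dj}{\binom mj}\cdot\frac{(D/8d)^{j/2}\,\nu_j}{F[j]},$$
and set $a_j=0$ otherwise. Then $a_1\gtrsim\sqrt{Dd/m}$. By (12),
$$|a_j|\le C^j(d/m)^{j/2}(D/j)^{j/2}\le(eC\sqrt{d/m})^D.$$

By (9), $N_F(a)=\mathbb E\big|\sum_{j\le D}\nu_j(D/8d)^{j/2}e_j(\sigma)\big|$. The same sum over all $j$ equals $\int\prod_l\big(1+t\sqrt{D/8d}\,\sigma_l\big)d\nu(t)$. Each product is a probability density, so this has $L_1$ norm at most 1. The part with $j>D$ has squared $L_2$ norm at most $\sum_{j>D}(D/8)^j/j!\le1$. Thus $N_F(a)\le2$, and (8) holds. ∎

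## G Proof of Theorem 2

**Upper bounds.** Lemma 1 holds for the $\ell_2$ risk if $u$ ranges over a $\frac12$-net of the sphere with at most $5^d$ points. Let $S,S'\sim N(0,I_d)$ be independent.

For one projection, use Lemma 3(1) with $D=\lceil\log_2(2/\eta)\rceil$, and set
$$F(x)=\mathbb E_gf\big(\tfrac12\langle x,S\rangle+\tfrac{\sqrt3}2g\big),\qquad G(u)=h(\langle u,S\rangle).$$
By (F1), $|\mathbb EFG-\langle x,u\rangle/(2B)|\le2^{-D}\le\eta$.

For two projections, use Lemma 4 with $F(x)=f(\langle x,S\rangle,\langle x,S'\rangle)$ and $G(u)=h(\langle u,S\rangle,\langle u,S'\rangle)$.

**Lower bound.** Let $u$ be uniform on the sphere. Replace $P_{tu}$ by the law of $tu+\sqrt{1-t^2}\,w$, where $w$ is a uniform unit vector orthogonal to $u$. The proof of Lemma 5 now gives risk at least $\frac3{32}\eta a_1-1/\sqrt n$, provided that $\|\lambda\|\le1/\eta$ and
$$\mathbb E_u\Big|\int\mathbb E_{P_{tu}}[F]\,d\lambda(t)\Big|\le1\tag{13}$$
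for every response function $F$. Note that $1/\sqrt n\le\eta/C_0$. When $1/\eta$ is bounded, $\lambda=\frac12(\delta_1-\delta_{-1})$ suffices.

Otherwise, take $D=\lfloor c\ln(1/\eta)\rfloor$. Apply Lemma 6 with $\vartheta=1$ to the sequence $b$ of Lemma 3(2). This gives a measure with $\|\lambda\|\le1/\eta\le d$, whose moments $a_j$ equal $b_j$ for odd $j\le D$ and are bounded by 1 for $j>D$.

Let $F(x)=f(\sqrt d\langle x,S\rangle)$ for a unit vector $S$. The integral in (13) depends on $u$ only through $\langle u,S\rangle$, so its sign has the form $h(\sqrt d\langle u,S\rangle)$. The pair $\sqrt d(\langle u,S\rangle,\langle w,S\rangle)$ is distributed as two coordinates of a uniform point on the sphere of radius $\sqrt d$. By Diaconis and Freedman [17], its law is within $O(1/d)$ of $N(0,I_2)$ in total variation. By (F1), the left side of (13) is therefore at most
$$\sum_ja_j\hat f(j)\hat h(j)+C\|\lambda\|/d\le2+C .$$
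Dividing $\lambda$ by $2+C$ gives risk $\gtrsim\eta b_1\gtrsim\eta\,\Lambda(\ln\frac1\eta)$. ∎
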